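# Beyond the Clique: Exact Characterization and Identification of Evolutionary Selection Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Tang, Spirtes and Zhang (2026) proved that the conditional independences of a population under evolutionary selection are those of a DAG in which the traits involved in selection form a clique. Their theorem assumes independent heritable factors, and it leaves both the causal structure inside the clique and the presence of selection unidentified. We strengthen it in three ways. First, in the same model, we determine the entire set of observable distributions. For generic mechanisms, one generation then identifies every causal adjacency, and confirms selection unless the involved traits are already pairwise adjacent. We give a sound and complete procedure for this. Second, we extend the representation to pleiotropy and gene regulation, and characterize which sets of traits can be involved in selection. Third, in linear models with heavy-tailed or exponential-tailed mutations, we identify the whole weighted DAG under arbitrary unknown fitness. For mutation densities proportional to $e^{-|x|^\alpha}$, this is possible exactly when $\alpha\le1$.

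## 1 Introduction

Causal discovery infers causal relations from dependence, so it must account for dependence of other origins. In an evolving population, one such origin is differential reproduction. Two bacterial traits may be correlated because one affects the other, or because ancestors carrying both left more offspring.

Dai et al. (2026) introduced a graphical model of this process. Their Theorem 1 represents its conditional independence (CI) relations by the causal DAG, augmented with a clique on the ancestors of fitness. Their Theorem 2 describes what these relations identify. Other related work is discussed in Appendix C.

Three limits remain. Nothing is learned inside the clique, so if every trait affects fitness, nothing is learned at all. Involvement in selection can be excluded but never confirmed. Finally, each trait must have its own independently inherited factor, which those authors single out as a key limitation.

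Do these limits belong to evolution itself, or only to CI relations? Our starting point is that selection conditions on an event of positive probability. It can therefore raise probabilities only by a bounded factor, and mutation often supplies a matching lower bound. Causal dependence need not obey such bounds, and this lets us separate the two.

In §2 we recall the model. In §3 we characterize its distributions exactly, with no added assumption, and derive an identification procedure under a faithfulness condition that we prove generic. In §4 we remove the independence of heritable factors. In §5 we locate the threshold for full identification in linear models. Limitations are discussed in §6, and all proofs are in Appendix B.

## 2 Evolutionary Selection Model

**Notations on graphs.** We write $\operatorname{pa}$ and $\operatorname{an}$ for parents and ancestors; every vertex is its own ancestor. A set is *ancestral* if it contains the parents of its members. Two graphs are *equivalent*, written $\equiv$, if they have the same separations. The CPDAG of a DAG shows its skeleton and the arrows shared by all equivalent DAGs.

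**Notations on distributions.** A law is *Markov* to a DAG if it factorizes into kernels along it, or equivalently satisfies its d-separations. Inequalities between measures are setwise. We write $P\asymp Q$ if $Q/M\le P\le MQ$ for some finite $M$. The letters $A,B,C$ denote disjoint sets of traits, and $I_P(A;B\mid C)$ is conditional mutual information.

**Definition 1 (Evolutionary selection model; Dai et al., 2026).** Let $\mathcal G$ be a DAG on real-valued traits $X=\{X_1,\dots,X_d\}$ and a childless vertex $S$. For $T\ge1$, the DAG $\mathcal G^{(T)}$ consists of:

- a copy of $\mathcal G$ on $X^{(t)}\cup\{S^{(t)}\}$ for each $t=0,\dots,T$, with $S^{(T)}$ omitted;
- heritable factors $\epsilon_i^{(t)}$, with edges $\epsilon_i^{(t)}\to X_i^{(t)}$ and $\epsilon_i^{(t)}\to\epsilon_i^{(t+1)}$.

The $S^{(t)}$ are binary. *Survival* is the event that all of them equal 1, and has probability $s>0$. The *observed law* $P$ is that of $X^{(T)}$ given survival.

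**What is assumed about the mechanisms?** They are arbitrary Markov kernels, and the factors take values in arbitrary standard Borel spaces. We call $\Pr(S^{(t)}=1\mid X^{(t)})$ the *fitness*.

**Which features of $\mathcal G$ will matter?** Let $K=\operatorname{an}(S)\cap X$ be the traits *involved in selection*. Let $\mathcal G^-$ be $\mathcal G$ without $S$. The *clique-augmented DAG* $\mathcal G^+$ is $\mathcal G^-$ with all pairs in $K$ joined along a topological order. Let $F$ be the set of pairs in $K$ that are nonadjacent in $\mathcal G^-$, and let $Z$ be their union. We call

$$K^\circ=\operatorname{an}(Z)\subseteq K$$

the *selection core*.

We borrow the running example of Dai et al., whose edges are

$$X_1\to X_4,\qquad X_2\to X_3,\qquad X_1,X_3,X_4\to X_5,\qquad X_1,X_3\to S.$$

Here $F=\{\{X_1,X_2\},\{X_1,X_3\}\}$ and $K^\circ=K=\{X_1,X_2,X_3\}$.

**How much dependence can selection create?** Call the unconditional law $Q$ of $X^{(T)}$ the *neutral law*.

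**Lemma 1 (Selection has a finite budget).** *The law $Q$ is Markov to $\mathcal G^-$, and $P\le Q/s$. If $C$ d-separates $A$ and $B$ in $\mathcal G^-$, then $I_P(A;B\mid C)\le\log(1/s)$.*

## 3 Model Characterization and Identification

We first show that Lemma 1 and the known CI relations exhaust the content of the model (§3.1). We then use both for identification (§3.2).

### 3.1 The Markov Properties

**Theorem 1 (Exact characterization of observed laws).** *Fix $\mathcal G$ and $T\ge1$. A law $P$ on $\mathbb R^d$ is an observed law of $\mathcal G^{(T)}$ if and only if*

1. *$P$ is Markov to $\mathcal G^+$, and*
2. *$P\le MQ$ for some $M<\infty$ and some law $Q$ Markov to $\mathcal G^-$.*

*Every such $P$ arises from mechanisms that are the same in all generations.*

The set of observed laws thus does not depend on $T$, and we denote it by $\mathcal P(\mathcal G)$. Every law on $\{0,1\}^d$ satisfies condition 2, with $Q$ uniform. Hence the CI relations common to $\mathcal P(\mathcal G)$ are exactly the d-separations of $\mathcal G^+$, which recovers the characterization of Dai et al. Condition 2 also separates graphs that CI relations cannot.

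**Corollary 1 (Distributional equivalence).** *The following are equivalent:*

- *(a) $\mathcal P(\mathcal G_1)=\mathcal P(\mathcal G_2)$;*
- *(b) $\mathcal G_1^-\equiv\mathcal G_2^-$ and $\mathcal G_1^+\equiv\mathcal G_2^+$;*
- *(c) $\mathcal G_1^-\equiv\mathcal G_2^-$ and the two selection cores coincide.*

For instance, all graphs with $K=X$ have the same CI relations. By Corollary 1, they split into one class for each Markov equivalence class of DAGs on $X$. To read this information from a single law, we use the following relation.

**Definition 2 (Near independence and double faithfulness).** The sets $A$ and $B$ are *nearly independent* given $C$ if $P_{A\cup B\cup C}\asymp R$ for some law $R$ under which $A$ and $B$ are independent given $C$. A law is *doubly faithful* to $\mathcal G$ if its CI relations are exactly the separations of $\mathcal G^+$ and its near independences are exactly the separations of $\mathcal G^-$.

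For positive continuous densities, near independence means that the conditional log odds ratio is bounded (Appendix A).

The first half of double faithfulness is the assumption of Dai et al. The second half is new, so we justify it. Give the tuples of kernels with real-valued factors and $s>0$ the uniform total variation metric. A property is *generic* if it holds on a countable intersection of dense open sets.

**Proposition 1 (When double faithfulness holds).**

*(a) For every $\mathcal G$ and $T$, double faithfulness is generic.*

*(b) Let $\mu_i$ be the unconditional law of $\epsilon_i^{(T)}$. Then $P\asymp Q$ under either of these conditions:*

- *every fitness is bounded away from zero;*
- *mutation is regenerating: for each $i$, $\Pr(\epsilon_i^{(T)}\in\cdot\mid\epsilon_i^{(T-1)}=y)\ge c_i(y)\mu_i$ for a measurable $c_i>0$.*

*(c) Suppose $P\asymp Q$, where $Q$ is a nondegenerate Gaussian law faithful to $\mathcal G^-$. Then the near independences of $P$ are exactly the d-separations of $\mathcal G^-$.*

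The regenerating condition places no restriction on fitness, so it allows lethal selection. It covers house-of-cards mutation and additive Student-$t$ mutation (Appendix A).

### 3.2 Model Identification

**Algorithm 1 (Identification from one generation).** **Input:** the observed law $P$.

1. Run the PC algorithm with independence to get a CPDAG $\mathcal C^+$. Run it with near independence to get $\mathcal C^-$.
2. Let $\hat F$ be the pairs adjacent in $\mathcal C^+$ but not in $\mathcal C^-$. Let $K_{\min}$ contain, for each $\{a,b\}\in\hat F$, the vertices $a,b$ and each of their common neighbors $v$ in $\mathcal C^-$ that is not oriented $a\to v\leftarrow b$.
3. In $\mathcal C^-$, orient every edge between $K_{\min}$ and its complement away from $K_{\min}$. Apply Meek's rules R1–R4 to get $\mathcal C^\star$.
4. Let $K_{\max}$ consist of $K_{\min}$ and each vertex that is adjacent in $\mathcal C^-$ to all of $K_{\min}$ and receives no arrow in $\mathcal C^+$.

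**Output:** $\mathcal C^\star$, $K_{\min}$ and $K_{\max}$.

Call $\mathcal G_1$ an *explanation* of $P$ if $P\in\mathcal P(\mathcal G_1)$ and $P$ is doubly faithful to $\mathcal G_1$.

**Theorem 2 (Soundness and completeness of Algorithm 1).** *Let $\mathcal G$ be an explanation of $P$. Then the explanations of $P$ are exactly the graphs $\mathcal G_1$ with $\mathcal P(\mathcal G_1)=\mathcal P(\mathcal G)$, and the following hold.*

- ***Adjacencies.*** *Two traits are adjacent in $\mathcal C^\star$ if and only if one directly causes the other.*
- ***Orientations.*** *An arrow is in $\mathcal C^\star$ if and only if it is in every explanation. All arrows of $\mathcal C^+$ are in $\mathcal C^\star$.*
- ***Selection.*** *A trait is involved in selection in every explanation if and only if it lies in $K_{\min}=K^\circ$. It is involved in some explanation if and only if it lies in $K_{\max}$.*

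In particular, selection is confirmed exactly when two involved traits are nonadjacent. Every explanation generates $P$ itself, so the remaining ambiguity applies to all methods, whether or not they use CI tests.

In the running example, the procedure of Dai et al. returns $\mathcal C^+$, which has two noncausal edges and four unoriented edges. Algorithm 1 removes both noncausal edges and finds $K_{\min}=K_{\max}=\{X_1,X_2,X_3\}$. It also orients $X_1\to X_4$, for which their procedure needs several domains. Only the direction between $X_2$ and $X_3$ stays open.

## 4 Generalization to Dependent Inheritance

Genes regulate one another, and one gene may affect several traits. Dai et al. (Appendix D.1) report that the methods they test fail in this setting. We now characterize it.

**Definition 3 (Dependent inheritance model).** Let $\mathcal G$ be a DAG on $E\cup X\cup\{S\}$, where $E$ is any finite set of hidden factors. We require that factors have only factors as parents, that every trait has a factor parent, and that $S$ is childless. The graph $\mathcal G^{(T)}$ has one copy of $\mathcal G$ for each $t=0,\dots,T$, with $S^{(T)}$ omitted, and edges $e^{(t)}\to e^{(t+1)}$ for all $e\in E$.

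Keep $K=\operatorname{an}(S)\cap X$, and put

$$E_i=\operatorname{an}(\operatorname{pa}(X_i)\cap E),\qquad N=\{X_i:E_i\cap\operatorname{an}(S)\ne\varnothing\}.$$

Let $\mathcal D^-$ be the mixed graph on $X$ with the directed edges of $\mathcal G$, and with $X_i\leftrightarrow X_j$ whenever $E_i\cap E_j\ne\varnothing$. Obtain $\mathcal D^+$ by adding bidirected edges between all pairs in $N$. Let $\mathcal A$ be the partial ancestral graph (PAG) of $\mathcal D^+$.

**Theorem 3 (Representation and identification under dependent inheritance).**

*(a) For every $T\ge1$, the d-separations among $X^{(T)}$ in $\mathcal G^{(T)}$ given $S^{(<T)}$ are exactly the m-separations of $\mathcal D^+$. Without conditioning on $S^{(<T)}$, they are those of $\mathcal D^-$.*

*(b) Call a dependent inheritance model compatible if its graph $\mathcal D^+$ has PAG $\mathcal A$. A set $K'\subseteq X$ is the set of involved traits of some compatible model if and only if $K'$ is a clique of $\mathcal A$, possibly empty, with no arrowhead at any member. On an edge between $X_i$ and $X_j$, the mark at $X_i$ is a tail if and only if $X_i$ is an ancestor of $X_j$ in all compatible models. It is an arrowhead if and only if this holds in none.*

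*(c) Generically, the CI relations of $P$ are the separations of $\mathcal D^+$, and its near independences are those of $\mathcal D^-$.*

Under Definition 1 we have $\mathcal D^-=\mathcal G^-$ and $\mathcal D^+\equiv\mathcal G^+$, so part (a) contains Theorem 1 of Dai et al. Under ordinary faithfulness the FCI algorithm returns $\mathcal A$. Part (b) then says that an arrowhead still excludes involvement in selection, and that CI relations exclude no other trait. By part (c), selection can generically be told apart from pleiotropy whenever $\mathcal D^+\not\equiv\mathcal D^-$.

## 5 Full Identification in Linear Models

We return to Definition 1 and ask when the entire DAG is identified, with no faithfulness assumption.

**Definition 4 (Linear model).** A model is *linear* if

$$X^{(T)}=WX^{(T)}+\epsilon^{(T)},\qquad \epsilon_i^{(t+1)}=\epsilon_i^{(t)}+\eta_i^{(t+1)}.$$

Here $W_{ji}\neq0$ exactly when $X_i\to X_j$, and the mutations $\eta_i^{(t)}$ are fresh independent copies of a variable $\eta_i$. We require $|\epsilon_i^{(0)}|$ to be stochastically dominated by a constant plus a finite sum of independent copies of $|\eta_i|$. Fitness is arbitrary and may change with $t$.

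The condition on $\epsilon^{(0)}$ holds for clonal founders, for bounded founders, and for founders produced by neutral mutation from a clone. Put

$$\gamma_i=\sup\{u\ge0:\mathbb E e^{u|\eta_i|}<\infty\}.$$

**Theorem 4 (Tail threshold for full identification).**

*(a) Suppose that all $\gamma_i=0$ (heavy tails), or that all $\gamma_i\in(0,\infty)$ (exponential tails). Then every linear model with the same observed law has the same $W$, whatever its generation, fitness and mutation laws. If the $i$th coordinate of $(I-W)X$ is not independent of the others under $P$, then $X_i$ is involved in selection in all these models.*

*(b) Let $\alpha>1$, and let $W,W'$ be any two acyclic coefficient matrices. For all large $T$ there are linear models with matrices $W$ and $W'$, clonal founders, and mutation density proportional to $e^{-|x|^\alpha}$, that have the same observed law.*

Part (a) needs no density, regular variation or common tail index. It covers $e^{-|x|^\alpha}$ for every $0<\alpha\le1$, so the threshold in this family is exactly $\alpha=1$. Non-Gaussianity suffices for identification without selection (Shimizu et al., 2006), but by part (b) it does not suffice under evolution.

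## 6 Conclusion and Limitations

We characterized the distributions of the evolutionary selection model and showed that they retain causal information inside the selection clique. We also extended the CI theory to dependent inheritance.

Theorem 1, Corollary 1 and Theorem 3(a,b) add no assumption to those of Dai et al. Theorem 2 needs double faithfulness. Some such condition is unavoidable, since the selection-free DAG $\mathcal G^+$ can always generate $P$. Its genericity is topological and concerns real-valued traits. It fails, for example, for strictly positive laws on finite state spaces when $\mathcal G^-$ has an edge.

Our results concern population laws. Appendix A gives one consistent but slow sample procedure, and we report no experiments. Theorem 4 does not cover models that mix heavy and exponential tails.

## Appendix A: More Elaborations on Near Independence

**Odds ratios.** Let $(A,B,C)$ have a positive continuous density $p$. Near independence holds if and only if

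$$\log\frac{p(a,b,c)\,p(a',b',c)}{p(a,b',c)\,p(a',b,c)}\tag{1}$$

is bounded. Indeed, (1) vanishes almost everywhere for a law with the CI relation, and passing to a comparable law changes it by a bounded amount. Conversely, fix $a',b'$ and take $R$ with density proportional to $p(a,b',c)p(a',b,c)/p(a',b',c)$.

**Regenerating mutation.** In the house-of-cards model (Kingman, 1978), a factor is replaced with probability $\beta>0$ by a fresh draw from a law $\rho$. If the founders have law $\rho$, then $\mu_i=\rho$ and $c_i=\beta$ works.

For additive mutation with Student-$t$ density $g$ and founders equal to 0, we have $(g*g)(x)\le2g(x/2)\le\text{const}\cdot g(x)$. Hence $g^{*T}\le\text{const}\cdot g$. Also $\inf_x g(x-y)/g(x)>0$ for each $y$. Together these give the condition.

**A sample version.** Let $P\asymp\mathcal N(m,\Sigma)$, as in Proposition 1(c). For $u\neq0$, let $V_n(u)$ be the maximum of $u^\top X$ over $n$ independent observations. With $\bar\Phi$ the standard normal tail,

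$$n\bar\Phi(\sqrt{2\log n}+1)\to0,\qquad n\bar\Phi(\sqrt{2\log n}-1)\to\infty.$$

Constant factors do not affect these limits, so

$$\frac{V_n(u)^2}{2\log n}=u^\top\Sigma u+O_P\big((\log n)^{-1/2}\big).$$

Taking $u$ to be coordinate vectors and their pairwise sums estimates $\Sigma$, and hence its partial correlations, at this rate. Thresholding them at $(\log n)^{-1/4}$ decides all near independences correctly with probability tending to one.

## Appendix B: Proofs of Main Results

### B.1 Preliminaries

We use the following known facts.

**(F1)** DAGs are equivalent if and only if they share skeleton and v-structures (Verma and Pearl, 1990). Given a d-separation oracle, PC returns the CPDAG (Spirtes et al., 2000).

**(F2)** The undirected components of a CPDAG are chordal. Orienting each acyclically without v-structures gives a member of the class (Andersson et al., 1997). By maximum cardinality search, a chordal graph has such an orientation in which any prescribed ordered clique comes first (Tarjan and Yannakakis, 1984).

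**(F3)** Add to a CPDAG some arrows that hold jointly in a member of its class. Then R1–R4 produce exactly the arrows common to all members containing the added ones (Meek, 1995).

**(F4)** For every d-connected triple in a DAG, some binary law Markov to the DAG has the corresponding dependence. This is due to Meek; see Boeken et al. (2024, Lemma 2).

**(F5)** In a DAG or an acyclic directed mixed graph (ADMG), $A$ and $B$ are connected given $C$ if and only if an *open walk* joins them. This is a walk whose colliders are in $C$ and whose other vertex occurrences are not (Koster, 2002).

We may allow bidirected loops in open walks. The two occurrences at a loop are both colliders or both not, so contracting the loop keeps the walk open.

**(F6)** Every ADMG is equivalent to a maximal ancestral graph (MAG) without undirected edges. Vertices $u,v$ are adjacent in it exactly when the ADMG has a path between them whose interior vertices are all colliders in $\operatorname{an}(\{u,v\})$. The mark at $u$ is a tail exactly when $u\in\operatorname{an}(v)$ (Richardson and Spirtes, 2002).

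The PAG shows the marks shared by all equivalent such MAGs, and circles elsewhere. Its circle–circle edges form a chordal graph. Orienting these acyclically without v-structures, and turning all other circles into tails, gives a MAG of the class (J. Zhang, 2008, Lemma 4.1 and Theorem 2).

**Lemma 2 (Information bounds).** *Write $I_P=I_P(A;B\mid C)$.*

1. *If $P_{A\cup B\cup C}\le MR$, and $A,B$ are independent given $C$ under $R$, then $I_P\le\log M$.*
2. *If $P\ge\delta R$ for a law $R$, then $I_P\ge\delta I_R-\log2$.*
3. *The map $P\mapsto I_P$ is lower semicontinuous in total variation.*

*Proof.* (1) Among product laws, the product of the marginals minimizes the Kullback–Leibler divergence from a joint law. Applying this given $C$, the chain rule yields $I_P\le\mathrm{KL}(P_{A\cup B\cup C}\|R)\le\log M$.

(2) Write $P=\delta R+(1-\delta)P'$, with binary mixture indicator $J$. Then

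$$\delta I_R\le I(A;B\mid C,J)\le I_P+I(A;J\mid B,C)\le I_P+\log2.$$

(3) We have $I_P=\mathrm{KL}(P_{A\cup B\cup C}\|P_{A\cup C}\otimes P_{B\mid C})$. By the triangle inequality, the second argument is 3-Lipschitz in $P$. The divergence is jointly lower semicontinuous. ∎

### B.2 Proof of Lemma 1

Without conditioning, the chains $(\epsilon_i^{(t)})_t$ are mutually independent. Integrating $\epsilon_i^{(T)}$ out of the kernel of $X_i^{(T)}$ therefore factorizes $Q$ along $\mathcal G^-$. Conditioning on an event of probability $s$ gives $P\le Q/s$. Now apply Lemma 2(1). ∎

### B.3 Proof of Theorem 1

**Necessity.** Condition 2 is Lemma 1. Since $K$ is ancestral and contains $\operatorname{pa}(S)$, the chains $\epsilon_i$ with $X_i\notin K$ are independent of each other and of $(X_K^{(T)},S^{(<T)})$. Hence

$$P(dx)=P_K(dx_K)\prod_{X_i\notin K}p_i(dx_i\mid x_{\operatorname{pa}(i)})\tag{2}$$

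for some kernels $p_i$. As $\mathcal G^+$ is complete on $K$, having the form (2) is equivalent to condition 1.

**Sufficiency.** Write $P$ as in (2), and let $r=dP_K/dQ_K\le M$. Let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. Choose measurable functions $f_i(U_i,x_{\operatorname{pa}(i)})$ that realize the kernels of $Q$ for $X_i\in K$, and the kernels $p_i$ otherwise. Solving these equations on $K$ gives a map $\phi$ with $\phi(U_K)\sim Q_K$.

Choose Borel isomorphisms $\beta_i:(0,1)\times\mathbb R^{\operatorname{pa}(i)}\to\mathbb R$. Set $\epsilon_i^{(0)}=U_i$, $\epsilon_i^{(t+1)}=\epsilon_i^{(t)}+1$, and

$$X_i^{(t)}=\begin{cases}\beta_i(U_i,X^{(t)}_{\operatorname{pa}(i)}),&t<T,\\ f_i(U_i,X^{(t)}_{\operatorname{pa}(i)}),&t=T.\end{cases}$$

Both $t$ and $U_i$ are functions of $\epsilon_i^{(t)}$, so this is a single mechanism used in every generation.

For $t<T$, each trait determines its own $U_i$ and the values of its parents. Every member of $K$ is an ancestor of a parent of $S$. Thus $U_K$ is a fixed measurable function of $X^{(t)}_{\operatorname{pa}(S)}$, and we may take the fitness in every generation to be

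$$\big(r(\phi(U_K))/M\big)^{1/T}.$$

Given $U$, survival has probability $r(\phi(U_K))/M$. Given survival, $X_K^{(T)}=\phi(U_K)$ therefore has law $rQ_K=P_K$. The other $U_i$ remain independent uniform variables, independent of $U_K$. By (2), the observed law is $P$. ∎

### B.4 Proof of Corollary 1

**Lemma 3 (Structure of the clique).**

1. *The v-structures of $\mathcal G^+$ are the v-structures $a\to c\leftarrow b$ of $\mathcal G^-$ with $\{a,b\}\notin F$.*
2. *The CPDAG of $\mathcal G^+$ has no arrow into a vertex of $K$.*
3. *The core $K^\circ$ consists of $Z$ and all vertices that, for some pair in $F$, are a common neighbor but not a common child of that pair in $\mathcal G^-$. The nonadjacent pairs of $K^\circ$ are exactly those in $F$.*

*Proof.* (1) In $\mathcal G^+$, the parents of a vertex of $K$ lie in $K$ and are pairwise adjacent. So every v-structure has its collider outside $K$, where the two graphs have the same parent sets. Conversely, a v-structure of $\mathcal G^-$ persists unless its endpoints become adjacent.

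(2) Every edge into a vertex of $K$ lies inside $K$. Reordering the complete DAG on $K$ preserves acyclicity, skeleton and v-structures. So each such edge can be reversed within the class.

(3) A common neighbor that is not a common child is a parent of a member of $Z$. Conversely, let $v\in K^\circ\setminus Z$ be an ancestor of $a$, where $\{a,b\}\in F$. Since $v\in K\setminus Z$, it is adjacent to $a$ and $b$. Acyclicity forces $v\to a$. The last claim follows from $Z\subseteq K^\circ\subseteq K$. ∎

**(b) ⇔ (c).** Assume $\mathcal G_1^-\equiv\mathcal G_2^-$. By (F1) and Lemma 3(1), the augmented graphs are equivalent exactly when the two sets $F$ agree. By Lemma 3(3), $F$ and $K^\circ$ determine each other, given the common skeleton and v-structures.

**(b) ⇒ (a).** This follows from Theorem 1.

**(a) ⇒ (b).** Suppose a triple is connected in $\mathcal G_1^+$ and separated in $\mathcal G_2^+$. The binary law from (F4) is at most $2^d$ times the uniform law on $\{0,1\}^d$. By Theorem 1, it lies in $\mathcal P(\mathcal G_1)\setminus\mathcal P(\mathcal G_2)$.

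Suppose instead that a triple is connected in $\mathcal G_1^-$ and separated in $\mathcal G_2^-$. Take countably many independent copies of the binary law from (F4), and encode each trait's sequence of bits as a real number. The resulting law is Markov to $\mathcal G_1^-$, so it lies in $\mathcal P(\mathcal G_1)$. Its conditional mutual information for the triple is infinite, by additivity over the copies. Lemma 1 excludes it from $\mathcal P(\mathcal G_2)$.

Exchanging the two graphs completes the proof. ∎

### B.5 Proof of Proposition 1

**(a)** We prove a more general statement. Take any DAG with $\ell$ vertices, a set $\mathbf S$ of childless binary selection vertices, and all other vertices real-valued. Let $P_\theta$ be the law of the observed vertices given $\mathbf S=1$, for a tuple of kernels $\theta$. We claim that generically:

- independence given $C$ coincides with d-separation given $C\cup\mathbf S$;
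- near independence given $C$ coincides with d-separation given $C$.

Theorem 3(a), proved independently in B.7, turns this claim into both Proposition 1(a) and Theorem 3(c).

The metric $\sum_v\sup_x\|\theta_v(x,\cdot)-\theta'_v(x,\cdot)\|_{TV}$ is complete, and the joint law is Lipschitz in it. The parameters with positive survival probability thus form an open set. This set is a Baire space, and $P_\theta$ is continuous on it. There are finitely many triples, so we may treat them one at a time.

*Step 1: separated triples.* Separation given $C\cup\mathbf S$ always gives independence. The parameters with all fitnesses bounded away from zero form a dense open set. On this set, $P_\theta$ is comparable to the unconditional law, as shown in part (b). There, separation given $C$ gives near independence.

*Step 2: triples connected given $C\cup\mathbf S$.* The set $\{\theta:I_{P_\theta}>0\}$ is open by Lemma 2(3). By (F4), some binary law has the dependence given $C$ and some value of $\mathbf S$. Relabel that value as all ones, and extend the kernels to real inputs. This gives a parameter $\theta^*$ in the set.

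For any $\theta$, put $\theta_u=(1-u)\theta+u\theta^*$. The measure

$$m_u=\Pr\nolimits_{\theta_u}\big((A,B,C)\in\cdot\,,\ \mathbf S=1\big)$$

is a polynomial in $u$ of degree at most $\ell$, with finite signed measures as coefficients. Let $\lambda$ be a finite measure dominating the $C$-marginals of their total variations. For Borel sets $a,b$, let $f_u^{a,b}$ be the $\lambda$-density of $m_u(a\times b\times\cdot)$. With $\bullet$ denoting the whole space, independence at $\theta_u$ is equivalent to

$$f_u^{a,b}f_u^{\bullet,\bullet}-f_u^{a,\bullet}f_u^{\bullet,b}=0\quad\lambda\text{-a.e., for all }a,b.$$

Fix $a,b$ for which this fails at $u=1$. The left side is a polynomial in $u$ of degree at most $2\ell$, so it vanishes almost everywhere for at most $2\ell$ values of $u$. Letting $u\to0$ shows that the set is dense.

*Step 3: triples connected given $C$.* For each integer $k$, the set $O_k=\{\theta:I_{P_\theta}>k\}$ is open. Take a binary law $R$ with $I_R>0$ from (F4). Let $\theta^n$ have fitness 1, and let its other kernels generate $n$ independent copies of $R$, with bit strings encoded as reals. Its observed law $R_n$ has $I_{R_n}=nI_R$.

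For $\theta'=(1-u)\theta+u\theta^n$, expanding the product of kernels gives $P_{\theta'}\ge u^\ell R_n$. By Lemma 2(2),

$$I_{P_{\theta'}}\ge u^\ell nI_R-\log2.$$

The distance from $\theta$ to $\theta'$ is $O(u)$, uniformly in $n$. Taking $u$ small and then $n$ large shows that $O_k$ is dense. On $\bigcap_kO_k$ the information is infinite, so Lemma 2(1) rules out near independence.

**(b)** Lemma 1 gives the upper bound. If every fitness is at least $c>0$, then survival has probability at least $c^T$ given all non-selection variables. So $P\ge c^TQ$.

If mutation is regenerating, let $\nu$ be the law of $\epsilon^{(T-1)}$ given survival. Given $\epsilon^{(T-1)}$, the last inheritance step is independent of survival. The law of $\epsilon^{(T)}$ given survival is therefore at least

$$\Big(\int\prod_ic_i(y_i)\,\nu(dy)\Big)\bigotimes_i\mu_i,$$

and the constant is positive. Apply the kernel from $\epsilon^{(T)}$ to $X^{(T)}$ to both measures.

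**(c)** Comparable laws have the same near independences. For a Gaussian vector $(A,B,C)$ with precision matrix $\Omega$, expression (1) equals $-(a-a')^\top\Omega_{AB}(b-b')$. This is bounded exactly when $\Omega_{AB}=0$, that is, when the CI relation holds under $Q$. Faithfulness of $Q$ finishes the proof. ∎

### B.6 Proof of Theorem 2

The description of the explanations follows from Definition 2 and Corollary 1. By (F1), $\mathcal C^\pm$ is the CPDAG of $\mathcal G^\pm$. This proves the claim on adjacencies and gives $\hat F=F$. Lemma 3(3) then gives $K_{\min}=K^\circ$.

**Orientations.** We claim that the causal DAGs of the explanations are exactly the DAGs $D\equiv\mathcal G^-$ in which $K^\circ$ is ancestral. Every explanation has this property by Corollary 1(c). Conversely, given such a $D$, add edges from all of $K^\circ$ to $S$. The involved set is then $K^\circ$, and its nonadjacent pairs are $F$. By Lemma 3(3) the core is again $K^\circ$, so this graph is an explanation.

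By (F3), $\mathcal C^\star$ has exactly the arrows common to these DAGs. An arrow of $\mathcal C^+$ lies in $\mathcal G_1^+$ for every explanation $\mathcal G_1$. By Lemma 3(2), its head is not involved in selection, so it lies in $\mathcal G_1^-$. It therefore appears in $\mathcal C^\star$.

**Traits always involved.** Every explanation involves $K^\circ$, and the explanations just constructed involve nothing else.

**Traits sometimes involved.** Suppose $v\notin K^\circ$ is involved in some explanation. Since $v\notin Z$, it is adjacent to all of $K^\circ$. By Lemma 3(2), it receives no arrow in $\mathcal C^+$. Thus $v\in K_{\max}$.

Conversely, let $v\in K_{\max}\setminus K^\circ$. Then $K^\circ\cup\{v\}$ is a clique of $\mathcal C^+$ whose members receive no arrows. By (F2), there is $D^+\equiv\mathcal G^+$ in which $K^\circ$ is ancestral and $\operatorname{pa}(v)=K^\circ$. Form $D$ from the edges of $\mathcal G^-$ inside $K^\circ$ and the edges of $D^+$ with head outside $K^\circ$. This graph is acyclic and has the skeleton of $\mathcal G^-$.

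Consider an unshielded triple $a-c-b$ of that skeleton.

- If $c\in K^\circ$, then $c$ has the same parents in $D$ and $\mathcal G^-$.
- If $c\notin K^\circ$ and $\{a,b\}\in F$, then $c$ is a collider in both, because $K^\circ$ is ancestral in both.
- Otherwise the triple is unshielded in $\mathcal G^+$. It has the same collider status in $D$, $D^+$, $\mathcal G^+$ and $\mathcal G^-$.

Hence $D\equiv\mathcal G^-$. Add edges from $K^\circ\cup\{v\}$ to $S$. The involved set is $K^\circ\cup\{v\}$, whose nonadjacent pairs are $F$. This is an explanation involving $v$. ∎

### B.7 Proof of Theorem 3

**(a)** Vertices of $X^{(T)}$ have no children outside $X^{(T)}$. A walk between them therefore splits into edges within $X^{(T)}$ and *excursions*, whose interiors avoid $X^{(T)}$ and which have arrowheads at both ends. By (F5), it suffices to show that an open excursion joins distinct $X_i^{(T)},X_j^{(T)}$ exactly when $X_i\leftrightarrow X_j$. Excursions returning to their starting vertex become loops, which we contract.

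An excursion without colliders consists of two directed paths from a common source. Since factors have only factor parents, the source is a copy of a member of $E_i\cap E_j$. Conversely, any such member gives an excursion within generation $T$. These are the only open excursions when $S^{(<T)}$ is not conditioned on, which proves the claim for $\mathcal D^-$.

Given $S^{(<T)}$, an open excursion may also have colliders, all of them selection vertices. Its portion from $X_i^{(T)}$ to the first collider has a source that is a copy of a member of $E_i\cap\operatorname{an}(S)$. Thus $X_i\in N$, and likewise $X_j\in N$. Conversely, for $e\in E_i\cap\operatorname{an}(S)$ there is a path

$$X_i^{(T)}\leftarrow\cdots\leftarrow e^{(T)}\leftarrow e^{(T-1)}\to\cdots\to S^{(T-1)}.$$

Joining two such paths at $S^{(T-1)}$ gives an open excursion between any two members of $N$. This proves (a).

For (b) we need the following lemma. Applied with $N=K$, it also shows $\mathcal D^+\equiv\mathcal G^+$ under Definition 1.

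**Lemma 4 (Edge exchange).** *Let $D$ be an ADMG with vertex sets $K\subseteq N$. Suppose that $K$ is ancestral, all pairs in $N$ are joined by bidirected edges, and every bidirected edge meeting $K$ lies in $N$. Form $D'$ by deleting the bidirected edges meeting $K$, replacing the directed edges inside $K$ by any complete DAG, and adding all arrows from $K$ to $N\setminus K$. Then $D\equiv D'$.*

*Proof.* The graphs agree outside $K$, and in both the vertices of $K$ are pairwise adjacent. In both, every edge between $k\in K$ and $a\notin K$ has an arrowhead at $a$. If $a\in N$, such an edge exists for every $k$. If $a\notin N$, it can only be $k\to a$, and it belongs to both graphs or to neither.

Take an open walk in either graph, and a maximal segment of it inside $K$. Call an end of the segment *free* if the walk continues from it into $N\setminus K$. A nonfree end is an endpoint of the walk or has an outgoing arrow on it, so it is not in $C$. Replace each segment, using edges of the other graph, as follows.

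- If neither end is free, keep just the two end vertices. Join them by any edge, or merge them if they are equal.
- If one end is free, keep just the nonfree end. Join it to the outside neighbor of the free end.
- If both ends are free, delete the segment. Join the two outside neighbors by a bidirected edge, possibly a loop.

The retained vertices of $K$ are outside $C$ and are not colliders. All marks outside $K$ are unchanged. So the new walk is open in the other graph. ∎

**(b), necessity.** In any compatible model, $\mathcal D^+$ satisfies the hypotheses of Lemma 4. Indeed, for $X_k\in K$ the set $E_k$ is nonempty and contained in $\operatorname{an}(S)$. So $X_k\in N$, and every $X_j$ with $E_j\cap E_k\neq\varnothing$ is in $N$. In particular, $K$ is a clique of $\mathcal A$.

Given $k\in K$, apply the lemma with $k$ first in the complete DAG. Then $D'$ has no arrowhead at $k$. Any path as in (F6) from $k$ to a vertex $v$ begins with $k\to w$, where $w\in\operatorname{an}(v)$. So every mark at $k$ in the MAG of $D'$ is a tail, and $\mathcal A$ has no arrowhead at $k$.

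**(b), sufficiency.** Edges inside $K'$ have no arrowheads, so they are circle–circle edges. By (F2) and (F6), the class contains a MAG $D$ in which $K'$ is an ancestral complete DAG and meets no bidirected edge.

Build a model with the directed edges of $D$, one private factor for each trait, one shared factor for each bidirected edge, and arrows from $K'$ to $S$. It has $K=N=K'$. Its graph $\mathcal D^+$ is $D$ plus a bidirected clique on $K'$, which is equivalent to $D$ by Lemma 4.

**(b), marks.** The MAG of every compatible model lies in the class, and its marks record ancestry among the traits. Conversely, the construction above with $K'=\varnothing$ realizes every MAG of the class. The claim now follows from the definition of the PAG.

**(c)** This was proved in B.5. ∎

### B.8 Proof of Theorem 4

Let $\mathsf H$ be the set of nondecreasing subadditive functions $[0,\infty)\to[0,\infty)$. The next lemma is known (Denisov et al., 2008; Foss et al., 2013, Chapter 2). We include a proof of the form we need.

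**Lemma 5 (Subadditive moments).** *Let $\xi\ge0$ be a random variable.*

1. *Some unbounded $h\in\mathsf H$ has $\mathbb Ee^{h(\xi)}<\infty$.*
2. *Suppose $\mathbb Ee^{u\xi}=\infty$ for all $u>0$, and let $g\ge0$ be measurable and tend to infinity. Then some $h\in\mathsf H$ has $\mathbb Ee^{h(\xi)}<\infty$ and $\mathbb Ee^{h(\xi)+g(\xi)}=\infty$.*

*Proof.* Start from $h_0=0$, and write $\Delta_n=e^{h_n(\xi)}-e^{h_{n-1}(\xi)}$.

(1) Put $h_n(x)=h_{n-1}(x)+\min(x/b_n,1)$. By dominated convergence, we can choose $b_n\ge2^n$ with $\mathbb E\Delta_n\le2^{-n}$. Take $h=\lim h_n$.

(2) Choose $a_n$ with $e^g\ge2^n$ on $(a_n,\infty)$. Put $h_n(x)=h_{n-1}(x)+u_n\min(x,b_n)$. Take $u_n>0$ so small that $\mathbb E[\Delta_n;\xi\le a_n]\le2^{-n-1}$ for every $b_n$. As $b_n$ increases, $\mathbb E\Delta_n$ rises continuously from 0 to infinity. Choose $b_n$ to make it equal $2^{-n}$.

The limit $h$ has $\mathbb Ee^{h(\xi)}=2$. It is finite everywhere, because it is monotone and $\xi$ is unbounded. Finally,

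$$\mathbb Ee^{h(\xi)+g(\xi)}\ge\sum_n2^n\,\mathbb E[\Delta_n;\xi>a_n]\ge\sum_n\tfrac12=\infty.\qquad∎$$

**(a)** Mark a second linear model with primes, and put $L=(I-W')(I-W)^{-1}$. Given survival in the respective models, $L\epsilon^{(T)}$ and $\epsilon'^{(T')}$ have the same law. Define

$$\mathsf H_i=\{h\in\mathsf H:\mathbb Ee^{h(|\eta_i|)}<\infty\},$$

and define $\mathsf H'_j$ likewise.

*Step 1: transfer of moments.* We show that

$$h_j\in\mathsf H_j'\text{ for all }j\quad\Longrightarrow\quad\Big(x\mapsto\sum_jh_j(|L_{ji}|x)\Big)\in\mathsf H_i\text{ for all }i.\tag{3}$$

By subadditivity and the founder condition, each $h_j(|\epsilon_j'^{(T')}|)$ has a finite exponential moment before conditioning. These variables are independent before conditioning, and conditioning multiplies expectations by at most $1/s'$. Therefore

$$\mathbb E\Big[\exp\sum_jh_j\big(|(L\epsilon^{(T)})_j|\big)\ \Big|\ \text{survival}\Big]<\infty.$$

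The last mutation $\eta_i^{(T)}$ is jointly independent of survival, $\epsilon^{(T-1)}$ and the other last mutations. By Fubini's theorem, there is a fixed vector $y$ with

$$\mathbb E\exp\sum_jh_j(|y_j+L_{ji}\eta_i|)<\infty.$$

Since $h_j(|L_{ji}\eta_i|)\le h_j(|y_j+L_{ji}\eta_i|)+h_j(|y_j|)$, statement (3) follows.

*Step 2: a round trip.* Statement (3) also holds with the models exchanged and $L^{-1}$ in place of $L$. Composing the two, for any choice of $h_k\in\mathsf H_k$,

$$\Big(x\mapsto\sum_{j,k}h_k\big(|(L^{-1})_{kj}L_{ji}|\,x\big)\Big)\in\mathsf H_i.$$

Because $\sum_j(L^{-1})_{ij}L_{ji}=1$, the terms with $k=i$ sum to at least $h_i(x)$. Suppose that $c=|(L^{-1})_{kj}L_{ji}|>0$ for some $j$ and some $k\ne i$. Then

$$\mathbb E\exp\big(h_i(|\eta_i|)+h_k(c|\eta_i|)\big)<\infty\quad\text{for all }h_i\in\mathsf H_i,\ h_k\in\mathsf H_k.\tag{4}$$

With heavy tails, choose $h_k$ unbounded by Lemma 5(1). Then Lemma 5(2), with $g(x)=h_k(cx)$, contradicts (4).

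With exponential tails, take $h_i(x)=u_ix$ and $h_k(x)=u_kx$, where $u_i<\gamma_i$ and $u_k<\gamma_k$. Then (4) gives $u_i+cu_k\le\gamma_i$. This fails as $u_i\to\gamma_i$ and $u_k\to\gamma_k$.

*Step 3: recovering $W$.* We have shown that $(L^{-1})_{kj}L_{ji}=0$ whenever $k\ne i$. Each column of $L^{-1}$ has a nonzero entry, so each row $j$ of $L$ has exactly one, say in column $\sigma(j)$. As $L$ is invertible, $\sigma$ is a permutation.

The diagonal of $I-W'=L(I-W)$ gives $(I-W)_{\sigma(j),j}\ne0$. So either $\sigma(j)=j$ or $X_j\to X_{\sigma(j)}$. Acyclicity makes $\sigma$ the identity, and the unit diagonals then give $L=I$. Hence $W=W'$.

Finally, if $X_i$ is not involved in selection, its factor chain is jointly independent of the other chains and of survival. The $i$th coordinate of $(I-W)X$ is then independent of the others under $P$.

**(b)** Let $g(x)\propto e^{-|x|^\alpha}$ and $n=T-1$. In the integral for $g^{*n}(x)$, restrict the first $n-1$ summands to lie within $1/n$ of $x/n$. All $n$ summands then have absolute value at most $|x|/n+1$, so

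$$g^{*n}(x)\ge c_n\exp\big(-2^{\alpha-1}n^{1-\alpha}|x|^\alpha\big)$$

for some $c_n>0$.

Define $L$ as above, and let $\tilde\eta$ have independent coordinates with density $g$. The density $f$ of $L^{-1}\tilde\eta$ is at most a constant times $\exp(-\kappa\sum_i|z_i|^\alpha)$, for some $\kappa>0$. Since $\alpha>1$, the ratio

$$r(z)=f(z)\Big/\prod_ig^{*n}(z_i)$$

is bounded for all large $n$.

In the model with matrix $W$, set $\epsilon^{(0)}=0$ and make every trait a parent of $S$. Use fitness 1 before generation $T-1$, and fitness $r((I-W)x)/\sup r$ in generation $T-1$. Given survival, $\epsilon^{(T-1)}$ has density $f$. The observed law is therefore that of

$$(I-W')^{-1}\tilde\eta+(I-W)^{-1}\eta,$$

where $\eta$ is an independent copy of $\tilde\eta$. This law is symmetric in $W$ and $W'$. The same construction for $W'$ thus gives the same observed law. ∎

## Appendix C: Related Work

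**Evolution and causal modeling.** The model, the clique-augmented DAG, condition 1 of Theorem 1 and Lemma 3(2) are due to Dai et al. (2026). Their completeness result concerns graphs with the same CPDAG $\mathcal C^+$, so it is consistent with Theorem 2. The link between the cost of selection and information, used in Lemma 1, goes back to Kimura (1961).

**Constraints beyond conditional independence.** Diaconis and Zabell (1982) characterized the laws obtainable by conditioning through a bounded density ratio. Theorem 1 carries that idea over to the evolutionary graph. Carey et al. (2025) characterize interventional equivalence for general DAGs with latent and selection vertices, and give sufficient conditions for observational equivalence. Corollary 1 gives a necessary and sufficient observational condition for evolutionary graphs. Lemma 4 is a separation-level relative of the edge replacement rules of Evans (2016).

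**Causal discovery under static selection.** K. Zhang et al. (2016) and Kaltenpoth and Vreeken (2023) restrict the functional form or the selection mechanism. Qiu et al. (2026) identify additive noise models under deterministic truncation, which preserves the score of the density. Probabilistic fitness and subsequent mutation do not preserve it in general.

**Tails and genericity.** Using tails to overcome selection is known in econometrics as identification at infinity (D'Haultfœuille and Maurel, 2013). Gnecco et al. (2021) recover causal order from regularly varying noise. Step 3 in the proof of Theorem 4 uses the permutation argument of Shimizu et al. (2006). The metric and the interpolation in Step 2 of B.5 come from Boeken et al. (2024), who proved that ordinary faithfulness is generic.
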